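\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\glow}{\underline{g}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Reference Policy Is Necessary: Characterizing the\\
Differences That Suffice for Reinforcement Learning}
\author{Claude}
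\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning (RL) with a function class that models no
values, only some summary of the \emph{differences} between the optimal action
values at each state. Examples are the ranking of the actions, and advantages
that have been clipped, normalized or rounded. Which summaries allow low-rank
MDPs to be learned from polynomially many episodes? We answer this for every
summary. Polynomial learning is possible if and only if the summary determines an
optimal action and its advantage over a \emph{single} fixed reference policy. In
contextual bandits the optimal action alone is enough. Thus the reference policy,
which Narang et al.\ (2024) used to reduce variance in tabular RL, is unavoidable
under function approximation. Our main technical result is the converse: for
every summary without a reference, block MDPs of horizon $H$ with $O(\sqrt H)$
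latent states require $\exp(\Omega(\sqrt H))$ episodes. This holds even for a
summary that is exact apart from two confused pairs of numbers. The exponent is
optimal up to logarithms: a new algorithm needs only
$\exp(\widetilde O(\sqrt H))$ episodes whenever the advantages are modeled to
within a polynomial factor.
\end{abstract}

\section{Introduction}

When a platform compares two strategies, most of the variation in its revenue has
nothing to do with the choice between them. The revenue may be very hard to model
even though the effect of the choice is simple. Many methods for sequential
decision making therefore model only how the actions compare at each state,
through a policy, a ranking or an advantage function.

Narang, Wagenmaker, Ratliff and Jamieson \cite{narang} asked what a learner must
find out about its environment, and in particular whether differences are enough.
For tabular problems they showed that differences are enough in contextual
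bandits but not in Markov decision processes (MDPs). They recovered most of the
benefit by also estimating the behavior of one reference policy $\bar\pi$, at a
price governed by
\begin{equation}\label{eq:intro}
Q_h^\pi(s,\pi_h(s))-Q_h^\pi(s,\bar\pi_h(s)).
\end{equation}
In that work the reference is a device of a particular algorithm. Only polynomial
factors are at stake, since a tabular learner can afford to estimate everything.

In a large state space the learner is limited to what its function class can
express, and the same question decides whether efficient learning is possible at
all. Two extremes are understood for low-rank MDPs. A class containing the
optimal policy and its value function gives polynomial sample complexity
\cite{olive}. A class containing only the optimal policy does not
\cite{kal,kls}. Between them lie the many ways of saying how much better one
action is than another. \emph{Which of these differences suffice?}

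The answer does not follow the amount of information provided. Take two actions,
and let the \emph{gap vector} of a state list how much each action loses against
the best one.

\begin{proposition}\label{prop:intro}
Fix $\beta\in(0,1]$. Suppose that the function class $\cF$ reports gap vectors
exactly, except that it does not distinguish $(0,\frac12)$ from
$(0,\frac{1+\beta}2)$. Then low-rank MDPs can be learned from polynomially many
episodes. Suppose that it also does not distinguish $(\frac12,0)$ from
$(\frac{1+\beta}2,0)$. Then for $H\ge64/\beta^2$ there are block MDPs with at
most $H$ latent states and $\log|\cF|\le\sqrt H$ on which finding a $1$-optimal
policy takes at least $e^{\beta\sqrt H/4096}/(10H^2)-1$ episodes.
\end{proposition}

In both cases the correct hypothesis names an optimal action everywhere and knows
every gap to within a factor $1+\beta$. What separates them is that, in the first
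case, one fixed action always has an exactly known gap.

\paragraph{Contributions.}
\begin{enumerate}
\item We classify all summaries of the gap vector, with no linearity or
regularity assumption (Theorem~\ref{thm:main}). A summary permits polynomial
learning exactly when it determines an optimal action and the quantity
\eqref{eq:intro} for $\pi=\pi^\star$ and one fixed reference $\bar\pi$. In
contextual bandits the second requirement disappears (Lemma~\ref{lem:cb}).
\item The core of the classification is one lower bound construction that applies
to every summary without a reference (Proposition~\ref{prop:lower}). It uses the
ambiguity of the summary to build a feedback loop inside the MDP, which erases
the effect of the learner's actions.
\item We show that the resulting bound $\exp(\Omega(\sqrt H))$ cannot be improved
in general (Theorem~\ref{thm:sqrt}). As a consequence, learning low-rank MDPs
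with a realizable policy class and a constant action gap has sample complexity
$\exp(\widetilde\Theta(\sqrt H))$ (Corollary~\ref{cor:gap}).
\end{enumerate}
In short, besides the optimal action a learner needs one number per state. That
number has to be measured against a reference which all hypotheses share.

\section{Related Work}

\paragraph{Differences in bandits and tabular RL.}
Estimating differences leads to instance-optimal rates in linear and contextual
bandits \cite{soare,fiez,li}. For tabular RL, \cite{pedel} gave an upper bound
based on individual policies, \cite{almarjani} gave a lower bound based on
differences, and \cite{narang} introduced the reference-policy estimator. These
works concern what must be estimated on a given instance. We ask what must be
represented for a guarantee that is independent of the number of states.

\paragraph{Representation conditions.}
With a value class, low-rank MDPs are learnable by \textsc{Olive} and its
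successors \cite{olive,flambe,bilinear}. With only a policy class, exponential
lower bounds are known \cite{kal,dkwy,sekhari,kls}. For deterministic
transitions, \cite{xpo} explores with a class containing the KL-regularized
optimal policy, whose logarithm encodes advantages. Each of these results treats
one representation, and we know of no earlier classification. The closest
analogues are the classification of partial monitoring games \cite{bartok} and
the study of minimal computational oracles for block MDPs \cite{rohatgi}.

\paragraph{Borrowed techniques.}
Adding gaps to observed rewards recovers the optimal value. This identity
underlies the estimation of optimal treatment regimes \cite{murphy,robins}, the
performance difference lemma \cite{kl} and direct advantage estimation
\cite{pan}. Combining it with \textsc{Olive} gives the easier, positive half of
Theorem~\ref{thm:main}. Our lower bound hides the latent state behind a random
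decoder, as in \cite{sekhari,kls}, and leaks probability to an absorbing state,
as in \cite{weisz,wwk}. Its feedback mechanism is new. Theorem~\ref{thm:sqrt}
runs backward policy search \cite{psdp} on blocks of steps, with importance
weights \cite{kmn} and recursive checks for new state distributions as in
\cite{kal,dmq}. Its new ingredient is the use of approximate gaps to perform
those checks.

\section{Preliminaries and Problem Setting}

We write $[n]=\{1,\dots,n\}$, $\triangle_A$ for the distributions on $[A]$,
$\mathbf e_a$ for the standard basis vectors and $\mathbf 1$ for the all-ones
vector.

\paragraph{Low-rank MDPs.}
An MDP has a finite but arbitrarily large state space $\cS$, actions $[A]$ with
$A\ge2$, and horizon $H$. Its initial distribution, its transition matrices
$P_h\in\R^{|\cS|\times|\cS|A}$ and its rewards $R_h\in[0,1]$, with means
$r_h(s,a)$, are unknown. The learner interacts with it by playing complete
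episodes. For a policy $\pi$, let $w_h^\pi$ be the law of the state $s_h$, let
$V_h^\pi$ be the value function, and let $V_0^\pi$ be the expected total reward.
Stars denote optimal values, and $\pi$ is \emph{$\epsilon$-optimal} if
$V_0^\pi\ge V_0^\star-\epsilon$.

The MDP has \emph{rank at most $d$} if every $P_h$ does. No factorization is
given to the learner. For each $h$, the laws of $s_h$ under all policies and
their mixtures then lie in a subspace of dimension at most $d$. In a \emph{block
MDP}, each state determines a latent state, rewards and latent transitions depend
only on the latent state and the action, and each state is drawn afresh given its
latent state. Its rank is at most the number of latent states.

\paragraph{Summaries of differences.}
The gap vector at $(s,h)$ is
\[
g_h^\star(s)=\big(V_h^\star(s)-Q_h^\star(s,a)\big)_{a\in[A]}\ \in\
\Gamma:=\{g\in\R^A:\min_a g_a=0\}.
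\]
It records all differences between the optimal action values at $s$ and nothing
else.

\begin{definition}
A \emph{summary} is a family $\cK$ of nonempty subsets of $\Gamma$, called
\emph{cells}, at least one of which meets $[0,\frac12]^A$. A \emph{hypothesis}
$f$ assigns a cell $f_h(s)\in\cK$ to every $(s,h)$. A finite class $\cF$ of
hypotheses is \emph{realizable} if some $f^\star\in\cF$ has
$g_h^\star(s)\in f_h^\star(s)$ for all $(s,h)$.
\end{definition}

Any function of the gap vector defines a summary, whose cells are its level sets.
Overlapping cells describe approximate knowledge. The condition involving
$[0,\frac12]^A$ is automatic when the cells cover $\Gamma$. In general it ensures
that realizable instances exist.

\paragraph{Tractability.}
We call $\cK$ \emph{tractable} if some algorithm has the following guarantee.
Given $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$, $d$, and a realizable class
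$\cF$ for an MDP of rank at most $d$, it returns an $\epsilon$-optimal policy
with probability at least $1-\delta$ after
$\mathrm{poly}(d,H,\log|\cF|,1/\epsilon,\log(1/\delta))$ episodes. The polynomial
may depend on $\cK$ and $A$, but not on $|\cS|$. The algorithm may use unlimited
computation and may return any policy.

\section{Which Differences Suffice for RL?}

Two properties of a summary turn out to matter.

\begin{definition}
A summary is \emph{decisive} if for every cell $K$ some action $a$ has $g_a=0$
for all $g\in K$. It is \emph{anchored} if there is one $p\in\triangle_A$, called
a \emph{reference}, such that $\ip pg$ is constant on each cell.
\end{definition}

If $\bar\pi$ draws its action from $p$ at every state, then $\ip p{g_h^\star(s)}$
is the quantity \eqref{eq:intro} for $\pi=\pi^\star$. The order of quantifiers is
essential. Each cell of a decisive summary has a reference of its own, namely its
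optimal action, but anchoring asks for a common one. In contextual bandits it
plays no role.

\begin{lemma}\label{lem:cb}
Let all cells lie in $[0,1]^A$. Restricted to $H=1$, a summary is tractable if
and only if it is decisive.
\end{lemma}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
A summary $\cK$ is tractable if and only if it is decisive and anchored. More
precisely:
\begin{enumerate}
\item If $\cK$ is decisive and anchored, then
$\widetilde O\big(d^2A^2H^8\epsilon^{-2}\log(|\cF|/\delta)\big)$ episodes
suffice.
\item If $\cK$ is not anchored, there is $c>0$, depending only on $\cK$, such
that the following holds for all large $H$. There is a family of block MDPs with
at most $A\sqrt H$ latent states, and a class $\cF$ with
$\log|\cF|=O(\sqrt H)$ that is realizable for all of them. Any algorithm that
returns a $1$-optimal policy with probability at least $\frac12$ on each of them
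needs $e^{c\sqrt H}$ episodes.
\item If $\cK$ is not decisive, then $\Omega(|\cS|)$ episodes are needed, already
for $d=2$, $|\cF|=1$ and some constants $H,\epsilon,\delta$.
\end{enumerate}
\end{theorem}

Parts 2 and 3 are proved in Appendix~\ref{app:lower} and part 1 in
Appendix~\ref{app:upper}. The criterion is easy to apply, as the following
examples show.

\begin{center}
\begin{tabular}{ll}
\toprule
What is modeled, in addition to an optimal action & Tractable?\\
\midrule
The gap of one fixed default action & yes\\
The mean of the gaps & yes\\
The ranking of the actions & no\\
The gaps normalized by their scale & no\\
The gaps clipped at any fixed threshold & no\\
The gaps rounded to any fixed absolute or relative precision & no\\
The ranking, and every gap except the largest & no\\
\bottomrule
\end{tabular}
\end{center}

In rows three to six, for each action $b$, two different multiples of
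$\mathbf 1-\mathbf e_b$ share a cell. A reference would therefore need $p_b=1$
for every $b$. In the last row $\mathbf e_b$ and $2\mathbf e_b$ share a cell, so
it would need $p_b=0$ for every $b$. For $A\ge3$ the last row shows that the
margin between the two best actions is not enough.

When the actions are treated alike, only one reference needs to be checked.

\begin{corollary}
Let $\cK$ be invariant under permutations of the actions. Then $\cK$ is tractable
if and only if each cell determines an optimal action and the number
$V_h^\star(s)-\frac1A\sum_aQ_h^\star(s,a)$.
\end{corollary}
\begin{proof}
The set of references is convex and invariant under permutations. If it is
nonempty, it contains the uniform distribution.
\end{proof}

\subsection{The Main Insight: Ambiguity Acts as Feedback}

The lower bound starts from the dual form of anchoring.

\begin{lemma}\label{lem:dual}
If $\cK$ is not anchored, there are $m\le A$ cells $K_j$, vectors
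$g^{j,+},g^{j,-}\in K_j$, and positive weights $\lambda_j$ summing to one, such
that
\begin{equation}\label{eq:witness}
u:=\sum_{j=1}^m\lambda_j\,(g^{j,+}-g^{j,-})\quad\text{satisfies}\quad
u_a>0\ \text{ for every action }a.
\end{equation}
\end{lemma}
\begin{proof}
This is Gordan's alternative. Let $U$ be the span of all differences of two
vectors from a common cell. Suppose that $U$ misses the open positive orthant.
Then some $p\ne0$ separates the two convex sets, which forces $p\perp U$ and, up
to sign, $p\ge0$. After normalization $p$ is a reference, a contradiction. So $U$
contains a strictly positive vector. Expand it in a basis of $U$ made of such
differences. Drop the zero coefficients, swap the pairs with negative
coefficients, and rescale.
\end{proof}

Give each state a random \emph{type} $j\sim\lambda$. The environment may use
either $g^{j,+}$ or $g^{j,-}$ as the gap vector there, and the correct hypothesis
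reports $K_j$ in both cases. By \eqref{eq:witness}, a learner who does not know
the type loses more under the sign $+$ than under the sign $-$, \emph{whichever
action it takes}.

The environment uses this choice as a controller. It keeps a hidden account of
the extra reward that can still be won, chooses $+$ when the account is above a
target $M$, and chooses $-$ when it is below. The account then stays near $M$,
except with probability $e^{-\Omega(M)}$. The learner's average loss is charged
by ending the game with probability $\Theta(1/M)$ per step, at a rate that
depends only on the action. So the learner is still in the game after $H/2$ steps
with probability only $e^{-\Omega(H/M)}$.

Each hypothesis reads the type from a different coordinate of the state. Unless
one of the two rare events occurs, the observations say nothing about which
coordinate is the right one. The optimal policy knows the type and never loses
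anything, so it collects $M$ in expectation. Taking $M=\sqrt H$ balances the two
exponents.

\section{Achieving Theorem~\ref{thm:main}: Completing Values with the Reference}
\label{sec:alg}

Let $\cK$ be decisive with reference $p$, and let $\bar\pi$ play $p$ everywhere.
A hypothesis $f$ determines an action $\pi_h^f(s)$ that is optimal throughout the
cell $f_h(s)$. It also determines the number $\gamma_h^f(s)=\min\{H,\ip pg\}$,
where $g$ is any vector in that cell. Define
\begin{align*}
\bar V_h^f(s)&=\E_{\bar\pi}\Big[\sum_{k\ge h}\big(R_k+\gamma_k^f(s_k)\big)\Bigm|s_h=s\Big],\\
\bar Q_h^f(s,a)&=r_h(s,a)+\E\big[\bar V_{h+1}^f(s_{h+1})\mid s_h=s,a_h=a\big],\\
e_h^f(s)&=\bar V_h^f(s)-\bar Q_h^f(s,\pi_h^f(s)),
\end{align*}
with $\bar V_{H+1}^f=0$ and $\bar V_0^f=\E[\bar V_1^f(s_1)]$.

The learner cannot evaluate $\bar V^f$. However, one rollout of $\bar\pi$ gives
an unbiased estimate of it for all $f$ at once, and this is where a common
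reference is used. Play a policy $\pi$ for $h-1$ steps, then a uniformly random
action, then $\bar\pi$, and set
\begin{equation}\label{eq:Z}
Z^f=\gamma_h^f(s_h)+A\big(p_{a_h}-\I\{a_h=\pi_h^f(s_h)\}\big)
\Big(R_h+\sum_{k>h}\big(R_k+\gamma_k^f(s_k)\big)\Big).
\end{equation}
Since $\bar V_h^f(s)=\gamma_h^f(s)+\ip p{\bar Q_h^f(s,\cdot)}$, we have
$\E Z^f=\ip{w_h^\pi}{e_h^f}$. These averages are all that the elimination scheme
of \textsc{Olive} \cite{olive} requires. Algorithm~\ref{alg:poly} states the
result.

\begin{algorithm}[ht]
\caption{Elimination with a reference policy}\label{alg:poly}
\begin{algorithmic}[1]
\REQUIRE class $\cF$, tolerance $\epsilon$, integer $T$
\STATE $\eta\leftarrow\epsilon/(8H\sqrt T)$ and $\cF_1\leftarrow\cF$
\STATE Run $\bar\pi$ to get estimates $\widehat V^f$ of $\bar V_0^f$, for all
$f$, with error at most $\eta$
\FOR{$t=1,\dots,HT$}
\STATE $f_t\leftarrow\arg\max_{f\in\cF_t}\widehat V^f$ and
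$\pi_t\leftarrow\pi^{f_t}$
\STATE For each $h$, average \eqref{eq:Z} over fresh episodes to get estimates
$\widehat e_{t,h}(f)$ of $\ip{w_h^{\pi_t}}{e_h^f}$, for all $f$, with error at
most $\eta$
\STATE \textbf{if} $\widehat e_{t,h}(f_t)\le3\sqrt T\eta$ for all $h$
\textbf{then return} $\pi_t$
\STATE $\cF_{t+1}\leftarrow\{f\in\cF_t:|\widehat e_{t,h}(f)|\le\eta
\text{ for all }h\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{When Is the Lower Bound Tight?}

Every decisive summary can be learned with $A^{O(H)}$ dependence on the horizon,
by importance sampling \cite{kmn}. One might expect this to be the true cost of
lacking a reference. It is not, as long as the summary gives the rough size of
each gap.

Say that $\cK$ has \emph{distortion at most $\kappa\ge1$} at horizon $H$ if every
cell $K$ has a vector $\glow(K)\in\Gamma\cap[0,H]^A$ such that, in every
coordinate,
\[
\glow(K)\le g\le\kappa\,\glow(K)\qquad\text{for all }g\in K\cap[0,H]^A .
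\]
The summaries of Proposition~\ref{prop:intro} have $\kappa\le2$, and so does
rounding down to a fixed number of significant bits. Clipping at $1$ has
$\kappa\le H$.

\begin{theorem}\label{thm:sqrt}
Let $\cK$ have distortion at most $\kappa$, and let $\cF$ be realizable for an
MDP of rank at most $d$. With probability at least $1-\delta$,
Algorithm~\ref{alg:sqrt} finds an $\epsilon$-optimal policy within
\[
\big(AdH\kappa\log(3/\epsilon)\big)^{O(\sqrt H)}\cdot
\frac{\log(|\cF|/\delta)}{\epsilon^2}
\]
episodes.
\end{theorem}

Write $\glow_h^f(s,a)$ for coordinate $a$ of $\glow(f_h(s))$, and let
$\pi_h^f(s)$ be an action at which it vanishes. For a policy $\pi$, define its
true and its claimed regret from step $h$ onwards by
\[
\Reg_h^\pi=V_h^\star-V_h^\pi,\qquad
C_h^{f,\pi}(s)=\E_\pi\Big[\sum_{k\ge h}\glow_k^f(s_k,a_k)\Bigm|s_h=s\Big].
\]
By telescoping, $\Reg_h^\pi(s)$ is the expected sum of the true gaps of the
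actions that $\pi$ plays from $(s,h)$. Hence
\begin{equation}\label{eq:sandwich}
0\le C_h^{f^\star,\pi}\le\Reg_h^\pi\le\kappa\,C_h^{f^\star,\pi}.
\end{equation}

The algorithm cuts the horizon into blocks of length $\ell=\lceil\sqrt H\rceil$.
Within a block it compares all the policies $\pi^f$ by importance sampling. The
comparison is valid if the policy used after the block is good on the states that
$\pi^{f^\star}$ reaches. Whenever a plausible hypothesis claims otherwise, the
algorithm learns the later blocks again, now also from the states that this
hypothesis reaches. Low rank limits how often this happens, so each block costs
only a polynomial factor.

In Algorithm~\ref{alg:sqrt}, $\rho$ is a mixture of policies for the steps before
$h$, and $\rho^f$ denotes $\rho$ followed by $\pi^f$ on the current block. The
initial call is $\textsc{Solve}(1,\emptyset,\epsilon)$.

\begin{algorithm}[ht]
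\caption{$\textsc{Solve}(h,\rho,\tau)$, with a global integer parameter $T$}
\label{alg:sqrt}
\begin{algorithmic}[1]
\STATE $h'\leftarrow\min\{h+\ell,H+1\}$ and
$\eta\leftarrow\tau/(8\kappa\sqrt T)$
\FOR{$t=1,\dots,T$}
\STATE If $t=1$, let $\pi_t$ be any policy for steps $h',\dots,H$. Otherwise set
$\pi_t\leftarrow\textsc{Solve}\big(h',
\mathrm{unif}(\rho^{f_1},\dots,\rho^{f_{t-1}}),\eta/T\big)$
\STATE Repeatedly play $\rho$, then uniform actions on steps $h,\dots,h'-1$, then
$\pi_t$. For all $f,f'$ compute, with error at most $\eta$, estimates
\[
\widehat C(f',f)\text{ of }\big\langle w_{h'}^{\rho^{f'}},C_{h'}^{f,\pi_t}\big\rangle,
\qquad
\widehat J(f)\text{ of }J(f):=\E_{\rho^f\text{ then }\pi_t}\Big[\sum_{k\ge h}R_k\Big]
\]
\IF{some $f$ has $\widehat C(f_i,f)\le2\eta$ for all $i<t$, and
$\widehat C(f,f)>4\sqrt T\eta$}
\STATE $f_t\leftarrow f$
\ELSE
\STATE \textbf{return} $\pi^{\hat f}$ on steps $h,\dots,h'-1$ followed by
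$\pi_t$, where $\hat f=\arg\max_f\widehat J(f)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Policy classes with an action gap.}
An MDP has \emph{action gap} $\Delta$ if, at every state and step, all actions
but one have gap at least $\Delta$. Without a rank condition, a realizable policy
class and an action gap still leave an exponential lower bound \cite{dkwy}. Our
results settle the low-rank case.

\begin{corollary}\label{cor:gap}
Suppose that the MDP has rank at most $d$ and action gap $\Delta\le\frac12$, and
that the learner has a finite class $\Pi$ of deterministic policies containing
$\pi^\star$. Then
$\big(AdH\log(3/\epsilon)/\Delta\big)^{O(\sqrt H)}\epsilon^{-2}\log(|\Pi|/\delta)$
episodes suffice. For each fixed $A$, $\exp(\Omega(\sqrt H))$ episodes are
necessary, even when $\Delta=\frac12$, $\epsilon=1$, and both $d$ and $\log|\Pi|$
are $O(\sqrt H)$.
\end{corollary}
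\begin{proof}
This is the problem defined by the cells
$K_b=\{g:g_b=0,\ g_a\ge\Delta\text{ for }a\ne b\}$, $b\in[A]$. They have
distortion at most $H/\Delta$, so Theorem~\ref{thm:sqrt} applies. Each $K_b$
contains two multiples of $\mathbf 1-\mathbf e_b$, so the summary is not anchored
and part 2 of Theorem~\ref{thm:main} applies.
\end{proof}

\section{Discussion}

We determined which models of the differences between actions support efficient
exploration in low-rank MDPs. Every such model contains the advantage of the
optimal action over a single reference policy. No such requirement exists in
contextual bandits, so the separation found in \cite{narang} becomes
superpolynomial under function approximation.

\paragraph{Limitations and future work.}
Our algorithms enumerate $\cF$, and we have not optimized their polynomial
factors. The lower bound concerns worst-case guarantees, and its constant is
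small when the summary is nearly anchored. Proposition~\ref{prop:intro} rules out
relative errors much larger than $\log H/\sqrt H$, but we do not know whether
this is the right threshold. We also do not know exactly which unanchored
summaries cost $\exp(\widetilde\Theta(\sqrt H))$ rather than more. Finally, it
remains open to classify summaries that carry partial information about values,
and to see how the classification changes when the learner can reset to visited
states.

\appendix

\section{Lower Bounds}\label{app:lower}

Fix a cell $K_0$ and a vector $g^0\in K_0\cap[0,\frac12]^A$. Given pairs and
weights satisfying \eqref{eq:witness} with $m\le A$, define
\[
\alpha=\tfrac12\min_au_a,\qquad
\mu_a=\tfrac12\sum_j\lambda_j(g_a^{j,+}+g_a^{j,-}),\qquad
G=\max\Big\{1,\max_{j,\sigma,a}g_a^{j,\sigma}\Big\},
\]
and $\mu_{\min}=\min_a\mu_a$. Gap vectors are nonnegative, so $0<\alpha\le G/2$
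and $\alpha\le\mu_a\le G$. For both signs $\sigma$ and every action $a$,
\begin{equation}\label{eq:push}
\sigma\sum_j\lambda_j\,(g_a^{j,\sigma}-\mu_a)=u_a/2\ge\alpha .
\end{equation}

\begin{proposition}\label{prop:lower}
Let $8G\le M\le H/8$, and put
\[
\Lambda=\min\Big\{\frac{\alpha^2M}{64G^3},\ \frac{\mu_{\min}H}{3M}\Big\},
\qquad N=\lceil e^\Lambda\log A\rceil .
\]
There is a family of block MDPs with at most $AM$ latent states, and a class
$\cF$ of size at most $N$ that is realizable for all of them, with the following
property. If an algorithm plays $n$ episodes and returns a $1$-optimal policy
with probability at least $\frac12$ on each of them, then
$n+1\ge e^\Lambda/(10H^2)$.
\end{proposition}

\subsection{The instances}\label{app:inst}

Set
\[
H_0=\lfloor H/2\rfloor,\quad \bar v=\frac{H-H_0}2,\quad
B=\Big\lfloor\frac{\alpha M}{4G}\Big\rfloor,\quad
L=\lceil He^{2\Lambda}\rceil,\quad q_a=\frac{\mu_a}M\le\frac18 .
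\]
Identify $\mathbb Z_{2B+1}$ with $\{-B,\dots,B\}$. Let $\sigma(x)$ be $+$ if
$x\ge0$ and $-$ otherwise. For $|x|\le B$, $j\in[m]$ and $a\in[A]$, define
\begin{equation}\label{eq:z}
z(x,j,a)=\frac{x+\mu_a-g_a^{j,\sigma(x)}}{1-q_a},\quad\text{so that}\quad
(1-q_a)\big(M+z(x,j,a)\big)=M+x-g_a^{j,\sigma(x)}.
\end{equation}

\paragraph{States.}
There are two absorbing states, $\win$ and $\lose$, and \emph{live} states
\[
s=(\mathbf j,\xi,c)\in[m]^N\times[L]\times\mathbb Z_{2B+1}.
\]
An instance $\cM_{i,\chi}$ is indexed by a coordinate $i\in[N]$ and a map
$\chi:[L]\to\mathbb Z_{2B+1}$. In this instance, the live state $s$ has
\emph{type} $j_i$ and \emph{level} $x=c-\chi(\xi)$. To \emph{emit level $x$}
means to draw $\mathbf j\sim\lambda^{\otimes N}$ and a uniform label $\xi$
independently, and to set $c=x+\chi(\xi)$. The initial state is obtained by
emitting level $0$.

\paragraph{Rewards and transitions.}
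In $\lose$, action $a$ earns $\frac12-g_a^0$. In $\win$ it earns the same at
steps $h\le H_0$, and $1-g_a^0$ afterwards. At steps $h>H_0$ the live states are
unreachable; they earn the same as $\lose$ and move to it.

In a live state of level $x$ and type $j$ at a step $h\le H_0$, action $a$ earns
$\frac12$, and the next state is drawn as follows.
\begin{enumerate}
\item With probability $q_a$ a \emph{leak} occurs, and the next state is $\lose$.
\item Otherwise let $x'=\lfloor z(x,j,a)+\omega\rfloor$, with $\omega$ uniform on
$[0,1)$, so that $\E x'=z(x,j,a)$. If $|x'|\le B$ and $h<H_0$, emit level $x'$.
\item If instead $|x'|>B$ or $h=H_0$, the episode is \emph{settled}: the next
state is $\win$ with probability $(M+x')/\bar v$, and $\lose$ otherwise.
\end{enumerate}
To check that the last number is a probability, note that
\begin{equation}\label{eq:step}
z(x,j,a)-x=\frac{q_ax+\mu_a-g_a^{j,\sigma(x)}}{1-q_a},\qquad
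|q_ax|\le\frac GM\cdot\frac{\alpha M}{4G}=\frac\alpha4 .
\end{equation}
Hence $|x'-x|\le2(\alpha/4+G)+1\le4G$. Since $B\le M/8$ and $4G\le M/2$, we get
$0\le M+x'\le2M\le H/4\le\bar v$.

The instance is a block MDP. Its latent states are $\win$, $\lose$ and the pairs
(level, type), and there are $m(2B+1)+2\le AM$ of them.

\paragraph{The class.}
For $k\in[N]$, let $f^k$ assign the cell $K_{j_k}$ to the live state
$(\mathbf j,\xi,c)$ at steps $h\le H_0$, and the cell $K_0$ in all other cases.
The class $\cF=\{f^1,\dots,f^N\}$ does not depend on $(i,\chi)$.

\begin{lemma}\label{lem:real}
In $\cM_{i,\chi}$ we have $g_h^\star(s)\in f_h^i(s)$ for all $(s,h)$, and
$V_0^\star=H/2+M$.
\end{lemma}
\begin{proof}
Wherever $f^i$ assigns $K_0$, the transition does not depend on the action, so
the gap vector is $g^0$. Let $v_h=(H-h+1)/2$. Then $V_h^\star(\lose)=v_h$, and
$V_h^\star(\win)=v_h+\bar v$ for $h\le H_0+1$.

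We show by backward induction on $h\le H_0$ that a live state of level $x$ has
value $v_h+M+x$. Given that there is no leak, and given $x'$, the expected value
of the next state is $v_{h+1}+M+x'$. In case 2 this is the induction hypothesis,
and in case 3 it follows from the probability of $\win$. By \eqref{eq:z},
\[
Q_h^\star(s,a)=\tfrac12+v_{h+1}+(1-q_a)\big(M+z(x,j_i,a)\big)
=v_h+M+x-g_a^{j_i,\sigma(x)} .
\]
The vector $g^{j_i,\sigma(x)}$ has minimum zero. So $V_h^\star(s)=v_h+M+x$ and
$g_h^\star(s)=g^{j_i,\sigma(x)}\in K_{j_i}$.
\end{proof}

\subsection{The level rarely escapes}

Given actions $\mathbf a\in[A]^{H_0}$, types $j_1,\dots,j_{H_0}$ and numbers
$\omega_1,\dots,\omega_{H_0}$, define a walk by $x_1=0$ and
$x_{h+1}=\lfloor z(x_h,j_h,a_h)+\omega_h\rfloor$. Freeze the walk as soon as
$|x_h|>B$. We say that it \emph{escapes} if $|x_{H_0+1}|>B$.

\begin{lemma}\label{lem:walk}
Fix $\mathbf a$, and let the $j_h\sim\lambda$ and the uniform $\omega_h$ be
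independent. Then the walk escapes with probability at most $He^{-\Lambda}$.
\end{lemma}
\begin{proof}
We use an exponential drift argument \cite{hajek}, with $\theta=\alpha/(16G^2)$.
Condition on the past, and suppose that $x_h=x$ with $|x|\le B$. Let
$D=\sigma(x)(x_{h+1}-x)$. Then $|D|\le4G$, and by \eqref{eq:push} and
\eqref{eq:step},
\[
\E D\le\frac{\alpha/4-\alpha}{1-q_{a_h}}\le-\frac{3\alpha}4 .
\]
Hoeffding's lemma gives
$\E e^{\theta D}\le\exp(-\frac34\alpha\theta+8G^2\theta^2)\le1$.

If $|x|\ge4G$, then $|x_{h+1}|=|x|+D$, so
$\E e^{\theta|x_{h+1}|}\le e^{\theta|x|}$. If $|x|<4G$, then
$e^{\theta|x_{h+1}|}\le e^{8G\theta}\le e^{1/4}\le e^{\theta|x|}+1$. A frozen
walk does not move. Therefore $\E e^{\theta|x_{H_0+1}|}\le1+H_0\le H$. An escape
implies $|x_{H_0+1}|\ge B+1>\alpha M/(4G)$. By Markov's inequality, its
probability is at most $H\exp(-\alpha^2M/(64G^3))$.
\end{proof}

The learner sees all $N$ coordinates before it acts, so its actions are not
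fixed. The next lemma shows that this helps for very few coordinates.

\begin{lemma}\label{lem:count}
Draw $N$ independent copies of the variables $(j_h,\omega_h)_{h\le H_0}$. Let
$X(\mathbf a)$ be the number of copies whose walk escapes under $\mathbf a$. Then
$\E\max_{\mathbf a}X(\mathbf a)\le3NHe^{-\Lambda}$.
\end{lemma}
\begin{proof}
Each $X(\mathbf a)$ is a sum of $N$ independent indicators. By
Lemma~\ref{lem:walk}, $\E e^{X(\mathbf a)}\le\exp(2NHe^{-\Lambda})$. Jensen's
inequality gives
\[
\E\max_{\mathbf a}X(\mathbf a)\le\log\sum_{\mathbf a}\E e^{X(\mathbf a)}
\le H\log A+2NHe^{-\Lambda},
\]
and $\log A\le Ne^{-\Lambda}$ by the choice of $N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

We may assume that $n+1\le e^\Lambda$. Let the algorithm play its output policy
in an additional episode, numbered $n+1$. Draw $(i,\chi)$ uniformly at random,
and let $W$ be the event that $\win$ is visited in that episode.

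\paragraph{A successful algorithm must win.}
Every reward is at most $\frac12$, except in $\win$ after step $H_0$. Hence
$V_0^\pi\le H/2+\bar v\,\Prob_\pi(\win\text{ is visited})$ for every policy. By
Lemma~\ref{lem:real}, a $1$-optimal policy visits $\win$ with probability at
least $(M-1)/\bar v\ge1/H$. Therefore
\begin{equation}\label{eq:mustwin}
\Prob(W)\ge\frac1{2H}.
\end{equation}

\paragraph{A null environment.}
For each of the $n+1$ episodes and each $h\le H_0$, draw the following in
advance, all independently: a vector $\mathbf j_h\sim\lambda^{\otimes N}$, a
uniform $\xi_h\in[L]$, a uniform $c_h\in\mathbb Z_{2B+1}$, and variables
$U_h,\omega_{h,1},\dots,\omega_{h,N}$ uniform on $[0,1)$.

The null environment starts each episode live. While live, it shows
$(\mathbf j_h,\xi_h,c_h)$ at step $h$ and pays $\frac12$. It leaks if
$U_h<q_{a_h}$. After a leak, or after step $H_0$, it moves to $\lose$, which
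behaves as before.

Run the algorithm in the null environment. For $k\in[N]$, let $E_k$ be the event
that at least one of the following happens:
\begin{enumerate}
\item[(a)] in some episode, the walk driven by $(j_{h,k},\omega_{h,k})_{h\le H_0}$
and by the actions played escapes;
\item[(b)] some episode has no leak;
\item[(c)] two of the labels drawn in advance coincide.
\end{enumerate}
In each episode, the number of $k$ whose walk escapes is at most
$\max_{\mathbf a}X(\mathbf a)$, however the actions are chosen. By
Lemma~\ref{lem:count}, the probability of (a), averaged over $k$, is at most
$3(n+1)He^{-\Lambda}$.

An episode without a leak has $U_h\ge\mu_{\min}/M$ for all $h\le H_0$. Since
$H_0\ge H/3$, the probability of (b) is at most $(n+1)e^{-\Lambda}$. The
probability of (c) is at most $((n+1)H)^2/L\le(n+1)He^{-\Lambda}$. In total,
\begin{equation}\label{eq:bad}
\frac1N\sum_{k=1}^N\Prob(E_k)\le5(n+1)He^{-\Lambda}.
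\end{equation}

\paragraph{Coupling.}
Fix $k$. We generate a run on $\cM_{k,\chi}$, with $\chi$ uniform, from the same
variables and the same internal randomness of the algorithm. Use $\mathbf j_h$
and $\xi_h$ for emissions, $U_h$ for leaks and $\omega_{h,k}$ for rounding.

The map $\chi$ is revealed only as needed. When level $x$ is emitted with a label
$\xi_h$ that has not appeared before, set $\chi(\xi_h)=c_h-x$. The variable $c_h$
is uniform and independent of everything used so far, including $x$ and $\xi_h$.
So this procedure gives $\chi$, and the run, the correct law. The state emitted
is exactly $(\mathbf j_h,\xi_h,c_h)$.

Suppose that $E_k$ fails. By induction over episodes and steps, the two runs have
the same states, actions and rewards, and while the run is live its level equals
the walk in (a). Indeed, no label repeats, the walk stays in $[-B,B]$, and a leak
occurs by step $H_0$, so no episode is settled. In particular $\win$ is never
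visited, and $\Prob(W\mid i=k)\le\Prob(E_k)$.

Averaging over $k$ and using \eqref{eq:mustwin} and \eqref{eq:bad} gives
$1/(2H)\le5(n+1)He^{-\Lambda}$, as claimed.\qed

\subsection{Proofs of part 2 of Theorem~\ref{thm:main} and of
Proposition~\ref{prop:intro}}

For the theorem, take the pairs from Lemma~\ref{lem:dual} and $M=\sqrt H$, which
is allowed once $H\ge64G^2$. Then $\Lambda=c'\sqrt H$ with
$c'=\min\{\alpha^2/(64G^3),\mu_{\min}/3\}>0$. Proposition~\ref{prop:lower} gives
the claim with $c=c'/2$, for all large $H$.

The first summary in Proposition~\ref{prop:intro} is decisive and has reference
$\mathbf e_1$, so part 1 of Theorem~\ref{thm:main} applies. For the second, use
its two confused pairs with equal weights. Then $G=1$, $\alpha=\beta/8$ and
$\mu_{\min}\ge\frac14$. The choice $M=\sqrt H/\beta$ lies in $[8,H/8]$ when
$\beta\sqrt H\ge8$. It gives $\Lambda=\beta\sqrt H/4096$, at most $2M\le H$
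latent states, and $\log N\le\Lambda+1\le\sqrt H$.\qed

\subsection{Proofs of part 3 of Theorem~\ref{thm:main} and of Lemma~\ref{lem:cb}}

If $\cK$ is not decisive, then some cell $K$ contains, for each action $b$, a
vector $g^{(b)}$ with $g_b^{(b)}>0$. Let $\nu=\min\{1,\min_bg_b^{(b)}\}$, and now
let $G\ge1$ bound the entries of these vectors. Take $H=1+\lceil2G\rceil$,
$H_0=1$ and $\bar v=(H-1)/2$.

The states are $\win$, $\lose$ and a set $[L]$ of live states, on which the
initial state is uniform. Give each $s\in[L]$ an independent uniform mark
$b(s)\in[A]$. At step $1$, action $a$ in state $s$ earns $\frac12$ and leads to
$\win$ with probability $(G-g_a^{(b(s))})/\bar v$, and to $\lose$ otherwise. All
other rewards and transitions are as in Appendix~\ref{app:inst}. The rank is at
most $2$, and $g_1^\star(s)=g^{(b(s))}\in K$. So a single hypothesis, using the
cells $K$ and $K_0$, is correct for every marking.

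After $n\le L/2$ episodes, at least half of the live states are unseen, and their
marks are still uniform. At such a state every action has expected gap at least
$\nu/A$. The expected suboptimality of the output is therefore at least
$\nu/(2A)$. A guarantee with $\epsilon=\nu/(8A)$ and $\delta=\nu/(8AH)$ would
bound it by $\epsilon+\delta H=\nu/(4A)$. So more than $L/2$ episodes are needed.

For Lemma~\ref{lem:cb}, necessity follows from the same argument with $H=1$ and
rewards $1-g_a^{(b(s))}$. For sufficiency, each $f$ determines a policy $\pi^f$,
and $\pi^{f^\star}$ is optimal. Play uniform actions, and return the $\pi^f$ with
the largest average of $A\,\I\{a_1=\pi_1^f(s_1)\}R_1$. By Hoeffding's inequality,
$O(A^2\epsilon^{-2}\log(|\cF|/\delta))$ episodes are enough.\qed

\section{Upper Bounds}\label{app:upper}

In both algorithms, if a loop ends without returning, or if no hypothesis is
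left, the output is arbitrary. Their episode counts are thus bounded with
probability one.

\subsection{Technical result}

The following form of the elliptical potential argument is standard
\cite{olive,bilinear}. A barycentric spanner \cite{ak} removes the need for norm
assumptions.

\begin{lemma}\label{lem:rank}
Let $x_1,\dots,x_T$ be distributions on $\cS$ that span a space of dimension at
most $d$. Let $y_1,\dots,y_T\in[-Y,Y]^{\cS}$ and $\eta>0$. Suppose that
$|\ip{x_i}{y_t}|\le\eta$ for all $i<t$, and $|\ip{x_t}{y_t}|>\sqrt T\eta$ for all
$t$. Then $T\le d\log_2(1+TdY^2/\eta^2)$.
\end{lemma}
\begin{proof}
Choose a basis $x_{i_1},\dots,x_{i_r}$ of the span, with $r\le d$, that has
maximal volume. By Cramer's rule, the coordinate vector $\phi_t$ of $x_t$ lies in
$[-1,1]^r$. Put $\psi_t=(\ip{x_{i_k}}{y_t})_{k\le r}$. Then
$\ip{x_i}{y_t}=\ip{\phi_i}{\psi_t}$ and $\|\psi_t\|^2\le dY^2$.

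Let $\zeta=\eta^2/(dY^2)$ and $\Sigma_t=\zeta I+\sum_{i<t}\phi_i\phi_i^\top$. We
have $\psi_t^\top\Sigma_t\psi_t\le T\eta^2$, so the Cauchy--Schwarz inequality
gives $\phi_t^\top\Sigma_t^{-1}\phi_t>1$. Hence
$\det\Sigma_{t+1}\ge2\det\Sigma_t$. The trace of $\Sigma_{T+1}$ is at most
$r(\zeta+T)$, so $2^T\zeta^r\le\det\Sigma_{T+1}\le(\zeta+T)^r$.
\end{proof}

\subsection{Proof of part 1 of Theorem~\ref{thm:main}}

Let $T$ be the least positive integer with
$T>d\log_2(1+64dT^2H^6/\epsilon^2)$, so that $T=O(d\log(2dH/\epsilon))$.

\paragraph{Sample complexity.}
Algorithm~\ref{alg:poly} collects at most $H^2T+1$ batches. Every variable that
it averages is bounded in absolute value by $2AH^2$. Give each batch
$O(A^2H^4\eta^{-2}\log(|\cF|HT/\delta))$ episodes. By Hoeffding's inequality,
applied conditionally on the earlier batches, and a union bound, all estimates
have error at most $\eta$ with probability at least $1-\delta$. The total is
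$\widetilde O(d^2A^2H^8\epsilon^{-2}\log(|\cF|/\delta))$. We work on this event.

\paragraph{Correctness.}
If $\bar V_{h+1}^{f^\star}=V_{h+1}^\star$, then $\bar Q_h^{f^\star}=Q_h^\star$ and
\[
\bar V_h^{f^\star}(s)=\ip p{g_h^\star(s)}+\ip p{Q_h^\star(s,\cdot)}=V_h^\star(s).
\]
By backward induction, $\bar V^{f^\star}=V^\star$. The policy $\pi^{f^\star}$ is
optimal, so $e_h^{f^\star}=0$, and $f^\star$ is never eliminated. It follows that
$\bar V_0^{f_t}\ge V_0^\star-2\eta$ in every round.

For every $f$, telescoping along a trajectory of $\pi^f$ gives
$\bar V_0^f-V_0^{\pi^f}=\sum_h\ip{w_h^{\pi^f}}{e_h^f}$. If the algorithm returns
$\pi_t$, then
\[
V_0^\star-V_0^{\pi_t}\le2\eta+H(3\sqrt T+1)\eta\le\epsilon .
\]

\paragraph{Termination.}
Suppose that none of the $HT$ rounds returns. Then for some $h$ there are $T$
rounds with $\widehat e_{t,h}(f_t)>3\sqrt T\eta$. Along these rounds, put
$x_t=w_h^{\pi_t}$ and $y_t=e_h^{f_t}$, whose entries are at most $2H^2$ in
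absolute value. We have $\ip{x_t}{y_t}>2\sqrt T\eta$. Since $f_t$ survived all
earlier rounds, $|\ip{x_i}{y_t}|\le2\eta$ for $i<t$. Lemma~\ref{lem:rank},
applied with $2\eta$, contradicts the choice of $T$.\qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}

There are $b=\lceil H/\ell\rceil\le\lceil\sqrt H\rceil$ blocks. For an integer
$T$, put $\eta_{\min}=\epsilon\,(8\kappa T^{3/2})^{-b}$. Let $T\ge2$ be the least
integer with $T>d\log_2(1+TdH^4/\eta_{\min}^2)$, so that
$T=O(dH\log(2dH\kappa/\epsilon))$. Each level of the recursion divides $\tau$ by
$8\kappa T^{3/2}$, so every call has $\eta\ge\eta_{\min}$.

\paragraph{Sample complexity.}
Let $W^f=\prod_{k=h}^{h'-1}A\,\I\{a_k=\pi_k^f(s_k)\}$. The estimates
$\widehat C(f',f)$ and $\widehat J(f)$ are the averages of
\[
W^{f'}\sum_{k\ge h'}\glow_k^f(s_k,a_k)\qquad\text{and}\qquad W^f\sum_{k\ge h}R_k .
\]
These variables are unbiased and lie in $[0,A^\ell H^2]$. In the last block the
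first sum is empty, so the call returns in its first round and makes no recursive
call. Over all calls there are at most $T+T^2+\dots+T^b\le2T^b$ rounds.

Give each round $O(A^{2\ell}H^4\eta_{\min}^{-2}\log(|\cF|T^b/\delta))$ fresh
episodes. By Hoeffding's inequality and a union bound, all estimates have the
required accuracy with probability at least $1-\delta$. Multiplying by $2T^b$
gives the stated number of episodes. We work on this event.

\paragraph{Correctness.}
We show by backward induction over the blocks that every call
$\textsc{Solve}(h,\rho,\tau)$ returns a policy $\pi$ with
$\ip{w_h^\rho}{\Reg_h^\pi}\le\tau$. For the initial call this is the theorem.

In the last block, $J(f^\star)=\ip{w_h^\rho}{V_h^\star}$, so the output has
regret at most $2\eta\le\tau$. For any other block, write $x^f=w_{h'}^{\rho^f}$.
By the induction hypothesis, the average of
$\ip{x^{f_i}}{\Reg_{h'}^{\pi_t}}$ over $i<t$ is at most $\eta/T$. These numbers
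are nonnegative, so each of them is at most $\eta$. By \eqref{eq:sandwich},
\[
\widehat C(f_i,f^\star)\le2\eta\qquad\text{for all }i<t .
\]
If the call returns in round $t$, it follows that
$\widehat C(f^\star,f^\star)\le4\sqrt T\eta$. Using \eqref{eq:sandwich} again,
$\ip{x^{f^\star}}{\Reg_{h'}^{\pi_t}}\le5\kappa\sqrt T\eta$. The policy
$\pi^{f^\star}$ plays only optimal actions, so
\[
J(f^\star)=\ip{w_h^\rho}{V_h^\star}-\ip{x^{f^\star}}{\Reg_{h'}^{\pi_t}} .
\]
Since $J(\hat f)\ge J(f^\star)-2\eta$, the output has regret at most
$5\kappa\sqrt T\eta+2\eta\le\tau$.

It remains to show that some round returns. Otherwise, put $x_t=x^{f_t}$ and
$y_t=C_{h'}^{f_t,\pi_t}\in[0,H^2]^{\cS}$ for $t\le T$. The $x_t$ lie in the
column space of $P_{h'-1}$. By the choice of $f_t$, we have
$0\le\ip{x_i}{y_t}\le3\eta$ for $i<t$, and $\ip{x_t}{y_t}>3\sqrt T\eta$.
Lemma~\ref{lem:rank}, applied with $3\eta$, contradicts the choice of $T$.\qed

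\end{document}
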